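# THE LONG-RUN BEHAVIOR OF THE ITERATED BAHADUR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Stute proposed to improve Bahadur's approximation of empirical quantiles by iterating it. For a uniform sample of size $n$ we find the exact almost sure size of the maximal error whenever the order $k$ of the approximation tends to infinity. The leading term of the error stops decreasing at $k=\log_2\ln n+0.722\ldots$. From then on it equals $1.4075\ldots(\ln n)/n$, a value which is attained on cycles of length two.

*AMS subject classifications:* Primary 60F15, 62G30; secondary 60F10.

*Key words and phrases:* Empirical process, quantile process, Bahadur representation, iteration, Erdős–Rényi law.

## 0. Introduction and Main Results

Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $(0,1)$. Write $F_n(t)$, $t\in\mathbb R$, for the empirical distribution function of the first $n$ variables, and put $F_n^{-1}(p):=\inf\{t:F_n(t)\ge p\}$. In Section 3 of his paper on the oscillation modulus, Stute (1982) approximates $F_n^{-1}(p)$ by the iterates

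$$F_n^{(1)}(p):=p,\qquad F_n^{(k+1)}(p):=F_n^{(k)}(p)-F_n(F_n^{(k)}(p))+p,\qquad 0<p<1. \tag{0.1}$$

The case $k=2$ is the approximation of Bahadur (1966). Put

$$\Delta_n(k):=\sup_{0<p<1}|F_n^{(k)}(p)-F_n^{-1}(p)|,\qquad D_n:=n\Delta_n(1)=n\sup_{0\le t\le1}|F_n(t)-t|.$$

Each of the first steps roughly replaces $n\Delta_n(k)$ by its square root. We ask what happens if one keeps going. Do the iterates reach the quantile? If not, how close do they get, and how many steps are of any use?

Two lines of earlier work bear on these questions.

I. *A fixed number of steps.* Kiefer (1970) found the exact rate of $\Delta_n(2)$. In its final form, the result says that $n\Delta_n(2)\sim(D_n\ln n)^{1/2}$ almost surely; see Deheuvels and Mason (1990) and Einmahl (1996). Stute obtained an upper bound of order $n^{-7/8}(\ln n)^{3/4}(\ln\ln n)^{1/8}$ for $\Delta_n(3)$, by a method which applies to each fixed $k$. The work closest to ours is Deheuvels (2000). He extends the Bahadur–Kiefer representation and obtains optimal rates of approximation by iterated Kiefer processes of each fixed order.

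II. *Oscillations in the Poisson range.* Increments of $F_n$ over intervals with length of order $(\ln n)/n$ obey laws of Erdős–Rényi type; see Mason, Shorack and Wellner (1983). The functional version is due to Deheuvels and Mason (1992), and the energy used in Section 2 is the one appearing there. These laws describe the local shapes which $F_n$ assumes. They do not say where an orbit of (0.1) will be at a given time.

Long compositions of *independent* processes were studied by Curien and Konstantopoulos (2014). In (0.1) one path is composed with itself, so an orbit may use the same exceptional increment again and again. This determines the answer.

Let

$$\psi(x):=e^x-1-x,\qquad \varphi(x):=\psi(-x),\qquad \gamma:=\max_{x\ge0}\,[x-\psi(\psi(x))]=0.7104\ldots.$$

The function in brackets is strictly concave, and its maximum is attained at $x^*=0.8822\ldots$.

**THEOREM 0.1.** *With probability one,*

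$$\lim_{n\to\infty}\frac n{\ln n}\sup_{0<p<1}\limsup_{k\to\infty}|F_n^{(k)}(p)-F_n^{-1}(p)|=\lim_{n\to\infty}\frac n{\ln n}\inf_{k\ge1}\Delta_n(k)=\frac1\gamma=1.4075\ldots.$$

The largest spacing of the sample is asymptotic to $(\ln n)/n$ (cf. Devroye (1981)), so the final error exceeds it by about forty percent. The proof exhibits levels $p$ at which this error occurs and the iterates alternate forever between two points.

To describe the approach to this limit, let $\chi^i$ denote the $i$-fold iterate of a function $\chi$, and put

$$\Theta_\chi(x):=\lim_{i\to\infty}[\chi^i(x)]^{-2^{-i}},\qquad \theta_c:=\Theta_\psi(x^*)=1.833\ldots.$$

**THEOREM 0.2.** *Let $(k_n)_n$ be a sequence of positive integers. Then $n\Delta_n(k_n)/\ln n\to1/\gamma$ $\mathbb P$-a.s. if and only if*

$$\liminf_{n\to\infty}\,(k_n-\log_2\ln n)\ge-\log_2\ln\theta_c=0.722\ldots.$$

Thus $k_n\ge\log_2\ln n+1$ is always enough, while $k_n\le\log_2\ln n$ never is.

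Both theorems rest on a single law. Let $\lambda(\theta)$ and $\mu(\theta)$, $\theta\ge\theta_c$, be the inverse functions of $\Theta_\psi$ and $\Theta_\varphi$ (see Lemma 1.1), and define

$$J(\theta):=\begin{cases}\gamma,&0<\theta<\theta_c,\\ \min\{\lambda(\theta)-\lambda(\theta^4),\ \mu(\theta)-\mu(\theta^2)\},&\theta\ge\theta_c.\end{cases} \tag{0.2}$$

**THEOREM 0.3.** *With probability one, for every sequence $k_n\to\infty$,*

$$\lim_{n\to\infty}\frac n{\ln n}\,J(\theta_n)\,\Delta_n(k_n)=1,\qquad\text{where }\ \theta_n:=(D_n/\ln n)^{2^{1-k_n}}.$$

If in addition $\log_2\ln n-k_n\to\infty$, this reads $\Delta_n(k_n)\sim\theta_n\ln n/(2n)$. If $k_n-\log_2\ln n$ is bounded below, then $\theta_n$ may be replaced by the nonrandom number $n^{2^{-k_n}}$.

The three expressions in (0.2) belong to three kinds of extremal orbit. For large $\theta$ the second entry of the minimum applies, and the orbit approaches the quantile from one side. For $\theta$ slightly above $\theta_c$ the first entry applies, and the orbit changes sides at each step. For $\theta\le\theta_c$ it is a cycle.

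Section 1 collects properties of $J$ and some rough bounds. In Section 2 we solve the variational problem which produces $J$. Section 3 contains the upper bound in Theorem 0.3. Section 4 contains the lower bound and completes the proofs.

## 1. Auxiliary Results

The construction in the first lemma is Böttcher's classical one for a superattracting fixed point.

**LEMMA 1.1.** *The functions $\lambda$ and $\mu$ are well defined, continuous and strictly decreasing on $[\theta_c,\infty)$. Furthermore:*

(i) *$\lambda(\theta^2)=\psi(\lambda(\theta))$, $\mu(\theta^2)=\varphi(\mu(\theta))$, and $\lambda(\theta)\sim\mu(\theta)\sim2/\theta$ as $\theta\to\infty$.*

(ii) *$0<\lambda\le\mu\le2$, and $\mu(\theta)\le\lambda(\theta)+\lambda(\theta^2)$ for $\theta\ge\theta_c^2$.*

(iii) *$J$ is positive and continuous, $J(\theta)<\gamma$ for $\theta>\theta_c$, and $J(\theta)\sim2/\theta$ as $\theta\to\infty$.*

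**PROOF.** Let $\chi$ be either $\psi$ on $(0,x^*]$ or $\varphi$ on $(0,2]$. Then $\chi$ is increasing and $\chi^i(x)\downarrow0$. The function $\rho(x):=\ln(2\chi(x)/x^2)$ is smooth up to $0$, with $\rho(0)=0$. From $\ln(2/\chi(x))=2\ln(2/x)-\rho(x)$ we get

$$\ln\Theta_\chi(x)=\ln(2/x)-\sum_{i\ge0}2^{-i-1}\rho(\chi^i(x)). \tag{1.1}$$

Hence $\Theta_\chi$ is continuous, $\Theta_\chi(x)\sim2/x$ as $x\to0$, and $\Theta_\chi\circ\chi=\Theta_\chi^2$. Near zero $|\chi'|\le1$, so the series is Lipschitz and $\Theta_\chi$ is strictly decreasing there. The functional equation extends strict monotonicity to the whole domain.

Put $\sigma(x):=e^x-1=x+\psi(x)$. For $t=\sigma(x)\in(0,1]$,

$$(1+t)[\varphi(\sigma(x))-\sigma(\psi(x))]=(1+t)(e^{-t}+t)-e^t=\sum_{i=3,5,\dots}(i-2-t)\frac{t^i}{i!}\ge0.$$

By induction $\varphi^i(\sigma(x))\ge\sigma(\psi^i(x))\ge\psi^i(x)$, whence

$$\Theta_\varphi(\sigma(x))\le\Theta_\psi(x),\qquad 0<x\le\ln2. \tag{1.2}$$

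Now $\psi(x^*)=0.534\ldots<\ln2$ and $\varphi(2)>1$. So (1.2) gives $\Theta_\varphi(2)^2<\theta_c^2$, and $\mu$ is defined and at most $2$ on $[\theta_c,\infty)$. This proves (i). Since $\varphi\le\psi$ on $(0,\infty)$, we have $\Theta_\varphi\ge\Theta_\psi$, that is, $\lambda\le\mu$. The last part of (ii) follows from (1.2) with $x=\lambda(\theta)$.

The first entry of the minimum in (0.2) equals $\gamma$ at $\theta_c$ and is smaller afterwards. For (iii) it therefore remains to check that the second entry exceeds $\gamma$ at $\theta_c$. We have $\mu(\theta_c^4)\ge\psi(\psi(x^*))>0.17>\varphi(0.6)$. Hence $\mu(\theta_c^2)>0.6>\varphi(1.3)$, and so $\mu(\theta_c)>1.3$. The second entry is then $1-e^{-\mu(\theta_c)}>0.72>\gamma$. □

Since $\rho(x)=\pm x/3+O(x^2)$, formula (1.1) shows that the two entries are $2\theta^{-1}-\frac23\theta^{-2}+O(\theta^{-3})$ and $2\theta^{-1}-\frac43\theta^{-2}+O(\theta^{-3})$. So the second is indeed the smaller one for large $\theta$.

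From now on lengths are measured in units of $1/n$. We write

$$L:=\ln n,\quad D:=D_n,\quad N(x):=nF_n(x/n),\quad G(x):=x-N(x),$$

and, for a given $p$,

$$Q:=nF_n^{-1}(p),\qquad X_k:=nF_n^{(k)}(p),\qquad E_k:=X_k-Q.$$

We may assume that the $\xi_i$ are distinct and irrational. Then

$$X_1=np,\qquad X_{k+1}=np+G(X_k),\qquad N(Q)-1=N(Q-)<np\le N(Q). \tag{1.3}$$

The letters $c,C$ denote positive constants which may change from line to line.

**LEMMA 1.2.** *With probability one there is a sequence $\ell=\ell_n=O(\ln\ln n)$ such that, for all large $n$ and all $p$ and $k$:*

(i) *$\sqrt n/L\le D\le\sqrt n\,L$.*

(ii) *$X_k\in[-2\ell,n+2\ell]$.*

(iii) *$|G(x)-G(y)|\le C(\sqrt{L|x-y|}+L)$ for $x,y\in[-2\ell,n+2\ell]$.*

(iv) *$|E_k|\le2D$ and $|E_{k+1}|\le C(\sqrt{L|E_k|}+L)$.*

**PROOF.** Almost surely $\limsup D_n/\sqrt{n\ln\ln n}<\infty$ (Chung (1949)) and $\liminf D_n\sqrt{(\ln\ln n)/n}>0$ (Mogulskii (1979)). This gives (i).

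By Csáki (1977), the supremum of $\sqrt n|F_n(t)-t|/\sqrt{t(1-t)}$ over $\min(t,1-t)\ge(\ln\ln n)/n$ is almost surely $O(\sqrt{\ln\ln n})$. Using the monotonicity of $N$ near the endpoints, we obtain

$$|G(x)|\le\tfrac14\min(x,n-x)+\ell,\qquad 0\le x\le n,$$

with $\ell=O(\ln\ln n)$. Also $G(x)=x$ for $x<0$ and $G(x)=x-n$ for $x>n$. For $p\le1/2$ it follows that $x\mapsto np+G(x)$ maps $[-2\ell,\frac32np+2\ell]$ into itself. The case $p>1/2$ is symmetric, and (ii) follows.

For integers $x,y\in[0,n]$, (iii) follows from Bernstein's inequality and Borel–Cantelli. It extends to all $x,y$ by the monotonicity of $N$. Finally, $|X_k-np|\le D$ and $|np-Q|\le D$, while (1.3) shows that $E_{k+1}$ differs from $G(X_k)-G(Q)$ by less than one. This proves (iv). □

In particular, almost surely,

$$\ln\theta_n=(1+o(1))\,2^{-k_n}L. \tag{1.4}$$

## 2. The Energy of an Orbit

Put

$$h(s):=s+(1-s)\ln(1-s)\quad(s\le1),\qquad h_0(s):=\max_{|x|\le2}\,[xs-\varphi(x)]\quad(s\in\mathbb R).$$

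Here $h$ is the Poisson rate function for a slope $s$ of $G$, and $h_0\ge0$ is a truncated version of it. We have $h(s)\le s^2$, and

$$h(s)=xs-\varphi(x)\qquad\text{if }s=1-e^{-x}. \tag{2.1}$$

For $0\le x\le2$ and all real $s$,

$$h_0(s)\ge x|s|-\psi(x), \tag{2.2}$$

$$h_0(s)\ge xs^+-\varphi(x)=xs+xs^--\varphi(x). \tag{2.3}$$

A *polygon* is a continuous piecewise linear function $g$ on a compact interval, and its *energy* is $\int h(g')$. For a given $\theta\ge\theta_c$ we abbreviate $\lambda_i:=\lambda(\theta^{2^i})$ and $\mu_i:=\mu(\theta^{2^i})$. Thus $\lambda_{i+1}=\psi(\lambda_i)$ and $\mu_{i+1}=\varphi(\mu_i)$. Orbits will be numbered backwards in time.

**LEMMA 2.1.** *Let $y_0,\dots,y_m$, $m\ge1$, be nonzero, and let $K_i$ be the convex hull of $0,y_0,\dots,y_i$. Let $g$ be a polygon on $K_m$ with $g'\le1$, $g(0)=0$ and $g(y_i)=y_{i-1}$ for $1\le i\le m$. Then for each $\theta\ge\theta_c$*

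$$\int_{K_m}h_0(g')\ge J(\theta)|y_0|-\mu_m|K_m|.$$

**PROOF.** Write $I(A):=\int_Ah_0(g')$. Passing to $-g(-y)$ if necessary, assume $y_0>0$. Let $j$ be maximal with $y_0,\dots,y_j>0$. Since $g(y)\le y$ for $y\ge0$, we have $y_0\le\dots\le y_j$.

Put $A_1:=[0,y_1]$ and $A_i:=[y_{i-1},y_i]$ for $2\le i\le j$. By induction, for $1\le l\le j$,

$$\sum_{i=1}^l\int_{A_i}(\mu_{i-1}g'-\mu_i)=(\mu_0-\mu_1)y_0-\mu_l(y_l-y_{l-1}). \tag{2.4}$$

If $j=m$, the assertion follows from (2.3) and (2.4).

Let $j<m$, and write $y_{j+1}=-b<0$. We first bound the energy outside $K_j$. Put $R_i:=|g(K_i)|$. For $i\ge1$ we have $R_i\ge|K_{i-1}|$, and $R_i-R_{i-1}$ is at most the variation of $g$ on $K_i\setminus K_{i-1}$. By (2.2),

$$\begin{aligned}I(K_i\setminus K_{i-1})&\ge\lambda_{i-1}(R_i-R_{i-1})-\lambda_i(|K_i|-|K_{i-1}|)\\&\ge\lambda_{i-1}(|K_{i-1}|-R_{i-1})-\lambda_i(|K_i|-R_i),\end{aligned}$$

the difference between the two bounds being $(\lambda_{i-1}-\lambda_i)(R_i-|K_{i-1}|)\ge0$. Summation gives

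$$I(K_m\setminus K_{j+1})\ge\lambda_{j+1}(b+y_j-R_{j+1})-\lambda_m|K_m|.$$

Let $V:=|g([-b,0])|$ and $W:=\int_{K_j}(g')^-$. We have $g([-b,0])\supset[0,y_j]$ and $g(K_j)\subset[-W,y_j]$. Hence $V\ge y_j$ and $R_{j+1}\le V+W$. Moreover, (2.2) gives $I([-b,0])\ge\lambda_jV-\lambda_{j+1}b$. Adding the two estimates, we obtain

$$I(K_m\setminus K_j)\ge\lambda_jy_j-\lambda_{j+1}W-\lambda_m|K_m|.$$

Since $\lambda_m\le\mu_m$, it remains to show that

$$S:=\int_{K_j}[h_0(g')-\lambda_{j+1}(g')^-]+\lambda_jy_j\ge J(\theta)y_0.$$

If $j=0$, then (2.2) with $x=\lambda_1$ gives $S\ge(\lambda_0-\lambda_2)y_0$.

If $j\ge1$, note that by (2.3) the integrand is at least $xg'-\varphi(x)$ for every $x\in[\lambda_{j+1},2]$. Take $x=\mu_{i-1}$ on $A_i$ for $i<j$. On $A_j$ take $x=\lambda_{j-1}$, and use $\varphi(\lambda_{j-1})\le\lambda_j$. For $j=1$ this gives $S\ge\lambda_0y_0$. For $j\ge2$ it gives, by (2.4),

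$$S\ge(\mu_0-\mu_1)y_0+(\lambda_{j-1}-\mu_{j-1})(y_{j-1}-y_{j-2})+\lambda_jy_{j-1}.$$

By Lemma 1.1(ii), $\mu_{j-1}\le\lambda_{j-1}+\lambda_j$. Hence $S\ge(\mu_0-\mu_1)y_0$. □

The next lemma shows that $J$ cannot be increased.

**LEMMA 2.2.** (i) *For $\theta>\theta_c$ there are distinct nonzero numbers $u_0=1,u_1,u_2,\dots$ such that, for each $j\ge2$, the polygon with vertices $(0,0)$ and $(u_i,u_{i-1})$, $1\le i\le j$, has energy at most $J(\theta)$. Furthermore*

$$\max_{i\le j}|u_i|\le\eta_jJ(\theta)\theta^{2^j}, \tag{2.5}$$

*where $\eta_j\to0$ does not depend on $\theta$. The slopes lie in $[-2,1-e^{-2}]$. The widths and heights of the sides are bounded away from zero if $\theta$ is bounded away from $\theta_c$.*

(ii) *For some $0<b<1$, the polygon with vertices $(-b,1)$, $(0,0)$, $(1,-b)$ has energy $\gamma$.*

**PROOF.** We construct one orbit for each entry of the minimum in (0.2).

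For the second entry put $s_l:=1-e^{-\mu_l}$ and

$$u_1:=1/s_0,\qquad u_{l+1}-u_l:=(u_l-u_{l-1})/s_l\quad(l\ge1).$$

This sequence increases, and the successive slopes are $s_0,s_1,\dots$. By (2.1) and (2.4) the energy is at most $\mu_0-\mu_1$.

For the first entry put $s_l:=e^{\lambda_l}-1$ and $u_i:=(-1)^ib_i$, where

$$b_0:=1,\quad b_1:=1/s_0,\quad b_2:=b_1/s_1,\quad b_{l+1}-b_{l-1}:=(b_l-b_{l-2})/s_l\quad(l\ge2).$$

For $\theta>\theta_c$ we have $s_0s_1=(\psi\circ\psi)'(\lambda_0)<1$, so that $b_{i+2}>b_i$ for all $i$. The slope is $-s_0$ on $[u_1,0]$, $-s_1$ on $[0,u_2]$, and $-s_l$ between $u_{l-1}$ and $u_{l+1}$ for $l\ge2$. By (2.1), the side with slope $-s_l$ contributes $\lambda_l$ times its height minus $\lambda_{l+1}$ times its width. The sum telescopes to

$$\lambda_0-\lambda_2-\lambda_j(b_j-b_{j-2})\le\lambda_0-\lambda_2.$$

For $\theta=\theta_c$ we have $s_0>1$ and $b_2=1$, and the case $j=2$ proves (ii).

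In both constructions $s_l\theta^{2^l}\to2$ as $l\to\infty$, uniformly in $\theta\ge\theta_c$, and this quantity is bounded away from zero. Hence $\prod_{l<i}s_l^{-1}\le C(2/3)^i\theta^{2^i-1}$. These bounds increase with $i$, so

$$\max_{i\le j}|u_i|\le\sum_{i=0}^j\prod_{l<i}s_l^{-1}\le C(j+1)(2/3)^j\theta^{2^j-1}.$$

Since $1/\theta\le CJ(\theta)$, we get (2.5). The remaining statements are read off from the recursions, using $s_l<1$ for $l\ge1$. □

## 3. The Upper Bound

For an interval $U=(a,b]$ put $G(U):=G(b)-G(a)$ and

$$\mathcal E(U):=|U|\,h_0(G(U)/|U|)=\max_{|x|\le2}\,[xG(U)-\varphi(x)|U|].$$

An orbit passes through an unbounded number of scales. We therefore need an oscillation bound which controls all of them together.

**LEMMA 3.1.** *With probability one the following holds for all large $n$. Let $t\in[0,n]$ and $r\le L^{1/4}$. Let $U_1,\dots,U_r$ be disjoint subintervals of $[-2\ell,n+2\ell]$ with $\operatorname{dist}(t,U_i)\le L^2+|U_i|$. Then*

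$$\sum_{i=1}^r\mathcal E(U_i)\le L+CL^{4/5}.$$

**PROOF.** Intersecting the intervals with $(0,n]$ changes the sum by $O(\ell)$. So we may assume that $U_i\subset(0,n]$ and $\operatorname{dist}(t,U_i)\le2L^2+|U_i|$.

Let $2^\nu\le n<2^{\nu+1}$ and $\delta:=2^{-\sqrt\nu}$. The probability that some interval of length $\delta^{1/2}$ contains more than $i$ of the points $n\xi_1,\dots,n\xi_n$ is at most $n\delta^{i/2}$. Take $i=\lceil8\sqrt\nu\,\rceil$. By Borel–Cantelli we may then assume that

$$|G(U)|\le C\sqrt L\qquad\text{whenever }|U|\le\delta^{1/2}. \tag{3.1}$$

*Discretization.* Let $U$ be one of the intervals, let $u:=1+|U|$, and let $x$ attain the maximum in $\mathcal E(U)$. Lemma 1.2(iii) gives $|G(U)|\le CL\sqrt u$. Since $xG(U)\ge\varphi(x)|U|\ge x^2|U|/4$ and $|x|\le2$, we have $|x|\le CL/\sqrt u$.

Round $x$ towards zero to a point $x'$ of the set $\{0\}\cup\{\pm2(1-\delta)^i:0\le i\le\nu/\delta\}$. Then $|x-x'|\le\delta|x|+C/n$. So $xG(U)-\varphi(x)|U|$ changes by $O(\delta L^2+L/\sqrt n)=o(1)$.

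Next choose the integer $l$ with $\delta u/2<n2^{-l}\le\delta u$. Let $U'$ be the largest subinterval of $U$ with endpoints in $n2^{-l}\mathbb Z$; it may be empty. It arises by removing at most two pieces of length at most $\delta u$. This changes $\varphi(x')|U|$ by $O(\delta L^2)$. If $u<\delta^{-1/2}$, it changes $x'G(U)$ by $O(\sqrt L)$, in view of (3.1). Otherwise, by Lemma 1.2(iii), it changes $x'G(U)$ by at most $CL^2\sqrt{(1+\delta u)/u}=o(1)$.

Summing over the intervals, we get

$$\sum_i\mathcal E(U_i)\le S_n(f)+CL^{3/4}, \tag{3.2}$$

where $f:=-\sum_ix_i'1_{U_i'/n}$ and

$$S_n(f):=\sum_{i=1}^nf(\xi_i)-n\int_0^1(e^f-1)=\sum_{i=1}^r[x_i'G(U_i')-\varphi(x_i')|U_i'|].$$

*Counting.* There are $2^\nu$ ways of locating $t/n$ to within $2^{-\nu}$. For each $i$ there are $O(\nu)$ choices of $l$ and $O(\nu/\delta)$ choices of $x_i'$. The distance condition leaves $O(\nu^2/\delta)$ choices in $2^{-l}\mathbb Z$ for each endpoint of $U_i'/n$. So $f$ belongs to a nonrandom class which depends only on $\nu$ and has at most $2^\nu\exp(C\nu^{3/4})$ elements.

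For fixed $f$, the sequence $\exp S_n(f)$, $n\ge0$, is a supermartingale starting at one, because $\mathbb Ee^{f(\xi_1)}\le\exp\int(e^f-1)$. Hence $\mathbb P(\sup_nS_n(f)\ge a)\le e^{-a}$. With $a=\nu\ln2+\nu^{4/5}$ these probabilities are summable over $f$ and $\nu$. The lemma follows from (3.2). □

**LEMMA 3.2.** *With probability one, for every sequence $k_n\to\infty$,*

$$\limsup_{n\to\infty}nJ(\theta_n)\Delta_n(k_n)/L\le1.$$

**PROOF.** Fix a large $n$ and a level $p$, and write $k=k_n$. We may assume that $E_1,\dots,E_k\ne0$. Indeed, if $np$ is an integer, then so are all $X_i$, while $Q$ is irrational. Otherwise, increasing $p$ by a sufficiently small $\eta>0$ leaves $Q$ unchanged and, by right continuity of $N$, increases $X_i$ by $in\eta$ for $i\le k$.

Let $m:=\min(k-1,\lceil2\log_2L\rceil)$ and $y_i:=E_{k-i}$, $0\le i\le m$. Let $g$ be the polygon with nodes $0,y_0,\dots,y_m$ and values

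$$g(0):=0,\qquad g(y_i):=y_i-N(Q+y_i)+np.$$

By (1.3), $g(y_i)=y_{i-1}$ for $i\ge1$, and $y-g(y)$ is nondecreasing. So Lemma 2.1 applies.

By Lemma 1.2(iv), $|y_i|\le\frac12\max(L^2,|y_{i+1}|)$. Thus, once $|y_i|\ge L^2$, the moduli at least double with each further index. It follows that each interval $U$ between neighboring nodes satisfies $\operatorname{dist}(0,U)\le L^2+|U|$. The increment of $g$ over $U$ differs from $G(Q+U)$ by at most one, and $h_0$ is Lipschitz. Lemma 3.1, with $t=Q$, now gives $\int h_0(g')\le L+CL^{4/5}$.

Fix $\varepsilon>0$ and apply Lemma 2.1 with $\theta:=\max(\theta_c,(1+\varepsilon)\theta_n)$. Since $|K_m|\le4D$,

$$J((1+\varepsilon)\theta_n)|E_k|\le L+CL^{4/5}+CD\theta^{-2^m}.$$

If $m=k-1$, the last term is at most $CL(1+\varepsilon)^{-2^{k-1}}$. Otherwise it is at most $CD\theta_c^{-L^2}$. In both cases it is $o(L)$, uniformly in $p$. By Lemma 1.1(iii), $J((1+\varepsilon)\theta)/J(\theta)\to1$ uniformly in $\theta$ as $\varepsilon\to0$. This proves the lemma. □

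## 4. The Occurrence of Extremal Orbits

For the lower bound it is not enough to find a place where $G$ has one of the shapes in Lemma 2.2. The iteration starts at a distance of about $\sqrt n$, and it must arrive at the right point at the right time. We use levels $p$ for which $np$ is an integer. Then the orbit stays in $\mathbb Z$ and can be prescribed exactly.

Let $\Pi$ be a Poisson variable with mean $a$, and let $x\ge0$ be an integer. Stirling's formula gives

$$\mathbb P(\Pi=x)\ge\frac{\exp[-ah(1-x/a)]}{e\sqrt{x+1}}\ge\frac{\exp[-(x-a)^2/a]}{e\sqrt{x+1}}. \tag{4.1}$$

A *pattern* is a vector $v=(v_0,\dots,v_j)$ of integers in which $v_1,\dots,v_j$ are distinct and nonzero. Let $A_t^0$ be the event

$$G(t+v_i)-G(t)=v_{i-1},\qquad 1\le i\le j.$$

Write $q(v)$ for its probability when $N$ is replaced by a Poisson process of rate one on the line.

**LEMMA 4.1.** *Fix $j\ge2$ and $0<\varepsilon<1/4$. Put $\beta:=\varepsilon/200$, and let $m_0$ satisfy $2^{2-m_0}\le\beta$. With probability one the following holds for all large $n$. Suppose that the integer $m$ and the pattern $v$ satisfy*

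(i) *$m_0\le m\le2\log_2L$,*

(ii) *$\tau:=(D/L)^{2^{-m}}\ge32$,*

(iii) *$\max_i|v_i|\le\beta L\tau$,*

(iv) *$q(v)\ge n^{\varepsilon-1}$.*

*Then there are a level $p\in(0,1)$ and an integer $t\ge Q$ such that*

$$X_{m+1+i}=t+v_{j-i},\qquad 0\le i\le j.$$

**PROOF.** For a nonzero integer $z$, which will approximate the initial error, put

$$\vartheta:=\Big(\frac{2^m|z|}{\beta L}\Big)^{2^{-m}},\qquad w_i:=\beta L\,2^{-i}\vartheta^{2^i}\quad(0\le i\le m).$$

Call $(z,m,v)$ admissible if (i) and (iv) hold, $\sqrt n/L\le|z|\le2\sqrt nL$, $\vartheta\ge32$ and $\max|v_i|\le w_0$. For large $n$ there are at most $n^{j+3}$ admissible triples, and each satisfies

$$w_m=|z|,\qquad w_{i+1}\ge16w_i,\qquad w_i^2/w_{i+1}=2^{1-i}\beta L,\qquad w_1\le n^\beta. \tag{4.2}$$

Fix such a triple and write $q=q(v)$. For an integer $t$ define

$$e_m:=-G(t),\qquad e_{i-1}:=G(t+e_i)-G(t)\quad(i=m,\dots,1).$$

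Let $W_i$ be the set of integers with the sign of $z$ and with modulus in $[w_i/2,3w_i/2]$. Put

$$A_t:=A_t^0\cap\{e_i\in W_i\text{ for }1\le i\le m,\ e_0=v_j\}.$$

Divide $[0,n]$ into consecutive blocks $[a,a+B]$ of length $B:=\lceil\sqrt nL^2\rceil$, ignoring a remainder. Call a block *ready* if $|G(a)+z|\le|z|/4$. In the middle third of each block fix a set $T$ of $\lceil n^{1/2-\beta}\rceil$ integers at mutual distances greater than $n^\beta$.

In Steps 1 and 2, $N$ is a Poisson process of rate one, and $\mathbb P_a$ denotes conditional probability given $N$ on $[0,a]$. For $t\in T$ the event $A_t$ is determined by $N$ on $[0,a+B]$. All estimates are uniform over admissible triples.

*Step 1.* We show that for a ready block and $t\in T$,

$$\mathbb P_a(A_t)\ge q\,n^{-65\beta}. \tag{4.3}$$

Prescribe values $e_i\in W_i$, $1\le i\le m$. Different prescriptions give disjoint parts of $A_t$. Each one amounts to fixing the increments of $G$ between neighboring points of the set

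$$\{a,\ t,\ t+v_1,\dots,t+v_j,\ t+e_1,\dots,t+e_m\}.$$

These increments are independent, and they are of three kinds.

The gaps within the convex hull of $t,t+v_1,\dots,t+v_j$ together contribute the factor $q$.

Next consider the gap between $t+e_i$ and its neighbor in the direction of $t$. By (4.2) its length lies in $[w_i/4,3w_i/2]$, and the prescribed increment has modulus at most $2w_{i-1}\le w_i/8$. By (4.1) it contributes at least $cw_i^{-1/2}\exp(-16w_{i-1}^2/w_i)$. Note that $\sum_i16w_{i-1}^2/w_i\le64\beta L$.

There remains the gap from $a$ to the next point. Its length lies in $[B/4,B]$. Its prescribed increment is $d-e_m-G(a)$, where $d$ is the value prescribed for $G-G(t)$ at that point. Here $d$ is $e_{m-1}$, $0$ or one of the $v_i$. So it does not depend on the choice of $e_m$, and $|d|\le3|z|/32$. There are at least $\sqrt B$ integers $e_m$ with $|d-e_m-G(a)|\le\sqrt B$. Since the block is ready, all of them belong to $W_m$. For each, the gap contributes at least $c/\sqrt B$.

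Now sum over these $e_m$, and then over $e_1,\dots,e_{m-1}$. This gives

$$\mathbb P_a(A_t)\ge q\,n^{-64\beta}c^{m}\,w_1^{-1/2}\prod_{i=1}^{m-1}\frac{w_i}{\sqrt{w_{i+1}}}.$$

By (i) and (4.2), each factor in the product is at least $1/L$, and $(c/L)^m=n^{-o(1)}$. This proves (4.3).

*Step 2.* The events $A_t$ are dependent, but the larger events $A_t^0$, $t\in T$, are independent under $\mathbb P_a$. So $Z:=\sum_{t\in T}1_{A_t^0}$ is binomial with mean $|T|q$. For $M:=6|T|q+L^2$, Chernoff's bound gives $\mathbb P_a(Z\ge M)\le2^{-L^2}$. Since

$$\sum_{t\in T}1_{A_t}\le M\,1_{\bigcup_tA_t}+|T|\,1_{\{Z\ge M\}},$$

we obtain from (4.3) and $|T|q\ge n^{\varepsilon-\beta-1/2}$ that

$$\mathbb P_a\Big(\bigcup_{t\in T}A_t\Big)\ge\frac{|T|q\,n^{-65\beta}-|T|2^{-L^2}}{6|T|q+L^2}\ge n^{(\varepsilon-1)/2}.$$

Examine the blocks from left to right. The probability that at least $\sqrt nL^{-8}$ of them are ready, and yet no $A_t$ occurs, is at most $\exp(-n^{\varepsilon/2}L^{-8})$.

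*Step 3.* We return to the sample by conditioning on $N(n)=n$, as in Stute's Lemma 2.9. This multiplies the last bound by $O(\sqrt n)$. The result is summable over $n$ and over all admissible triples. Hence, almost surely for large $n$, every admissible triple with at least $\sqrt nL^{-8}$ ready blocks has a point $t$ at which $A_t$ occurs.

Now let $m$ and $v$ satisfy (i)–(iv). Choose $x_0\in[0,n]$ with $|G(x_0)|\ge D-1$. Let $z$ have modulus $\lceil D\rceil$ and the sign of $-G(x_0)$. Then $\vartheta\ge\tau$, so $(z,m,v)$ is admissible. By Lemma 1.2(i) and (iii), every block within distance $nL^{-5}$ of $x_0$ is ready. There are more than $\sqrt nL^{-8}$ such blocks, so some $A_t$ occurs.

For this $t$ put $p:=N(t)/n$. Since $D<B/3\le t\le n-B/3$, we have $0<p<1$. Clearly $Q\le t$. By (1.3),

$$X_1-t=-G(t),\qquad X_{k+1}-t=G(X_k)-G(t).$$

Thus $X_k-t$ runs through $e_m,\dots,e_1,v_j,\dots,v_0$, as asserted. □

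**PROOF OF THEOREM 0.3.** Fix a sample sequence for which the conclusions of Lemmas 1.2, 3.2 and 4.1 hold, the last for all $j$ and all rational $\varepsilon$. Only the lower bound remains. It suffices to prove it along subsequences on which $\theta_n$ tends to some $\theta\in[1,\infty]$. Fix a rational $0<\varepsilon<1/4$ and put $\beta=\varepsilon/200$.

*Case 1: $\theta>\theta_c$.* Choose $j\ge2$ with $\eta_j\le\beta/2$ and $\theta_c^{2^j}\ge32$. Let $u_i$ be given by Lemma 2.2(i) for $\theta_n$, and put

$$r_n:=(1-2\varepsilon)L/J(\theta_n),\qquad v_i:=\lfloor r_nu_i\rfloor,\qquad m:=k_n-1-j.$$

Condition (i) of Lemma 4.1 follows from $k_n\to\infty$ and (1.4). Since $\tau=\theta_n^{2^j}$, conditions (ii) and (iii) follow from the choice of $j$ and (2.5).

To check (iv), magnify the polygon of Lemma 2.2 by $r_n$ in both coordinates. Its energy is then at most $(1-2\varepsilon)L$, and the widths and heights of its sides are at least $cL$. Rounding therefore changes each width and each slope by a factor $1+o(1)$. Since $h(s)/s^2$ extends to a positive continuous function on $(-\infty,1)$, the energy also changes by a factor $1+o(1)$. Furthermore $\max|v_i|=n^{o(1)}$, because $k_n\to\infty$. So (4.1) gives $q(v)\ge n^{2\varepsilon-1-o(1)}$.

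Lemma 4.1 now provides a level $p$ with $E_{k_n}\ge v_0=\lfloor r_n\rfloor$.

*Case 2: $\theta\le\theta_c$.* Take $b$ from Lemma 2.2(ii), and put

$$j:=2,\qquad r_n:=(1-2\varepsilon)L/\gamma,\qquad v_0=v_2:=\lfloor r_n\rfloor,\qquad v_1:=\lfloor-br_n\rfloor.$$

As before, $q(v)\ge n^{\varepsilon-1}$ for large $n$. Let $m$ be either of the numbers $\lfloor\log_2L\rfloor-i_0$ and $\lfloor\log_2L\rfloor-i_0-1$. Then $\tau\ge\exp(2^{i_0}/3)$ for large $n$. So conditions (i)–(iii) of Lemma 4.1 hold if the constant $i_0\ge1$ is large enough.

We obtain a level with $X_{m+1}=X_{m+3}=t+v_0$. From time $m+1$ on, its orbit alternates between $t+v_0$ and $t+v_1$. Both parities of $m$ are available. Hence, for all large $n$,

$$\inf_{k\ge\log_2L}n\Delta_n(k)\ge\lfloor r_n\rfloor,\qquad \sup_p\limsup_{k\to\infty}E_k\ge\lfloor r_n\rfloor. \tag{4.4}$$

Note that (4.4) does not involve the sequence $(k_n)_n$. By (1.4) and $\ln\theta_c<1$, we have $k_n\ge\log_2L$ eventually along our subsequence. Also $J(\theta_n)\to\gamma$.

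In both cases the lower limit of $nJ(\theta_n)\Delta_n(k_n)/L$ is at least $1-2\varepsilon$. Let $\varepsilon\to0$. □

**PROOF OF THEOREMS 0.1 AND 0.2.** We first show that, almost surely,

$$n\Delta_n(k)/L\to\infty\qquad\text{for each fixed }k. \tag{4.5}$$

Suppose that $n\Delta_n(k)\le AL$ for infinitely many $n$. Enlarge $A$ so that $C(\sqrt A+1)\le A$, with $C$ from Lemma 1.2(iv). For these $n$ the same bound then holds at all higher orders. This contradicts Theorem 0.3 for $k_n=\lceil\frac12\log_2L\rceil$, where $J(\theta_n)\to0$.

By (4.5), Theorem 0.3 and Lemma 1.1(iii), we have $n\Delta_n(k_n)/L\to1/\gamma$ exactly when $k_n\to\infty$ and $\limsup\theta_n\le\theta_c$. In view of (1.4), this is the condition of Theorem 0.2.

The null set in Theorem 0.3 does not depend on $(k_n)_n$, so $k_n$ may be chosen in dependence on the sample. Choosing $k_n\ge L$ with $\Delta_n(k_n)$ nearly maximal, we get $\sup_{k\ge L}n\Delta_n(k)/L\to1/\gamma$. Together with (4.4), this gives the first limit in Theorem 0.1.

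Finally choose $k_n$ with $\Delta_n(k_n)\le\inf_k\Delta_n(k)+1/n$. By what we have just shown, $\limsup n\Delta_n(k_n)/L\le1/\gamma$. Hence $k_n\to\infty$ by (4.5). Theorem 0.3 and $J\le\gamma$ then give $\liminf n\Delta_n(k_n)/L\ge1/\gamma$. □
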